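# The Sample Complexity of Choosing a Smoothing Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

A density estimator is to be run on $N$ observations, but its smoothing parameter must be chosen from a pilot sample of size $n\ll N$. We determine what this costs under every Sobolev loss $W^{s,r}$, with $s\ge0$ and $1\le r<\infty$, when the smoothness of the density is unknown. Suppose the target accuracy corresponds to $d$ degrees of freedom. The risk can be kept within a bounded factor of the oracle's exactly when $n\gtrsim N/d^{1/r}$ if $r$ is an even integer, and exactly when $n\gtrsim N/\log d$ otherwise. For smaller pilots we find the optimal factor up to constants, as long as the pilot has logarithmically many points per degree of freedom. The optimal rule estimates Sobolev norms of frequency bands far below the noise level of the pilot. For $L^2$ loss we also prove an oracle inequality with leading constant one, valid for arbitrary linear smoothers in any dimension.

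## 1 Introduction

Sobolev norms govern the bias of nonparametric estimators, and hence how much those estimators should smooth. Singh, Du and Póczos [1] gave simple Fourier estimators of these norms. They closed by asking whether such estimates can guide the choice of a smoothing parameter, either faster than cross-validation or in problems where cross-validation is unavailable.

There is a reason to expect a gain: a norm can be estimated from fewer observations than the function itself. A small pilot sample might therefore reveal which frequencies a much larger sample should use, while being too small to estimate the density at those frequencies.

The **main goal of this paper** is to determine how large this gain is. Put $\lambda=N/n$. Let $\Gamma$ be the best factor, relative to the oracle risk at sample size $N$, that any rule based on the pilot can guarantee down to an accuracy of $d$ degrees of freedom. Section 2 gives the precise definition. Two special cases of our main theorem, in the range where its lower bound applies, are

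$$
\Gamma\asymp\Big(1+\frac{\lambda^2}{d}\Big)^{1/6}\quad(L^2\text{ loss}),\qquad
\Gamma\asymp\Big(1+\frac{\lambda}{\log(e+d/\lambda)}+\frac{\lambda^2}{d}\Big)^{1/6}\quad(L^1\text{ loss}).
$$

The contributions are as follows.

1. We find, up to constants, the smallest ratio at which two values of the $W^{s,r}$ norm of a frequency band can be told apart (Section 5).
2. We deduce the order of $\Gamma$ for all $s$ and $r$. The lower bound holds around every sufficiently regular density. At bounded cost, the saving in data is polynomial if $r$ is even and logarithmic otherwise (Section 6).
3. For $L^2$ loss and any finite family of linear smoothers with best mean squared error $Q$, about $\sqrt{N/Q}$ observations suffice to come within a factor $1+o(1)$ of $Q$ (Section 7).

For example, at the usual accuracy for a density with $s'$ derivatives in dimension $D$, tuning for a Hilbert–Sobolev loss takes $n\asymp N^{(4s'+D)/(4s'+2D)}$ observations. The exponent approaches $1/2$ in high dimension.

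## 2 Problem setup and notation

Let $\mathbb T=[-\pi,\pi)^D$ be the torus, with Lebesgue measure normalized to have mass one. Let $\Lambda^s$ multiply the Fourier coefficient at $z\in\mathbb Z^D$ by $(1+|z|^2)^{s/2}$, and put $\|f\|_{s,r}=\|\Lambda^sf\|_r$. This is the isotropic Sobolev norm; [1] uses a product weight when $D>1$.

Fix $U\ge2$. Let $\mathcal P$ be the set of densities with $1/U\le p\le U$ and $\|p\|_{s,r}<\infty$. We assume no bound on this norm and no further smoothness. Constants $c,C$, and those implicit in $\asymp$ and $\lesssim$, depend only on $D,s,r,U$ and the function $\chi$ below.

Let $\chi:\mathbb R^D\to[0,1]$ be smooth and even, equal to $1$ on $\{|\xi|\le1\}$ and to $0$ on $\{|\xi|\ge2\}$. The estimators to be tuned are

$$
\hat p_{N,k}=\frac1N\sum_{i=1}^NK_k(\cdot-X_i),\qquad K_k(x)=\sum_{z}\chi(2^{-k}z)e^{i\langle z,x\rangle},
$$

for $k\in\mathcal K=\{k\ge0:2^{kD}\le N\}$. Appendix E treats the Gaussian kernel. Define

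$$
R_N(k,p)=\big(\mathbb E\|\hat p_{N,k}-p\|_{s,r}^r\big)^{1/r},\qquad R_N^*(p)=\min_{k\in\mathcal K}R_N(k,p),\qquad v_k=\frac{2^{k(s+D/2)}}{\sqrt N}.
$$

A *selector* is a possibly randomized function $\hat k\in\mathcal K$ of $n\le N$ independent observations from $p$. Thus $R_N(\hat k,p)$ is the risk of using its choice on a fresh sample of size $N$.

Fix $k_0\in\mathcal K$, and put $d=2^{k_0D}$ and $\rho=v_{k_0}$. The target accuracy $\rho$ is the stochastic error of an estimator with about $d$ degrees of freedom. The **price** $\Gamma(N,n,d)$ is the infimum of all $g\ge1$ for which some selector satisfies

$$
\mathbb P_p\big\{R_N(\hat k,p)\le g\,(R_N^*(p)+\rho)\big\}\ge0.9\qquad\text{for all }p\in\mathcal P. \tag{1}
$$

When $R_N^*(p)\ge\rho$, this is a purely multiplicative guarantee. For $d=1$, it is one for every $p$, up to a constant. The usual rate for smoothness $s'$ corresponds to $d\asymp N^{D/(2s'+D)}$.

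Finally, let $q$ be the largest even integer strictly below $r$, and set

$$
\phi=\frac{r-q}2\in(0,1],\qquad \vartheta=\phi(1-\phi),\qquad \nu=\frac D{2s+D}.
$$

Note that $\vartheta=0$ exactly when $r$ is an even integer.

## 3 Related work

The table compares the main ways of choosing a smoothing parameter.

| Method | Observations used | Order of bias must be known | References |
|---|---|---|---|
| Cross-validation | $N$ | no | [2] |
| Minimum distance, Lepski's method | $N$ | no | [3, 4, 5] |
| Plug-in, rescaled subsample bandwidths | a subsample suffices | yes | [6, 7, 8] |
| This paper | $n\ll N$ | no | |

Aggregation [9] can use a small validation sample, but every candidate must first be fitted to the full data. Wang and Lindsay [8] estimate the $L^2$ risk without bias at a fictitious, smaller sample size. Section 7 uses this kind of statistic at a larger one. The idea that achievable error can be assessed from far fewer observations than learning requires was developed for linear prediction by Kong and Valiant [10]. We know of no earlier characterization of the pilot size needed for tuning.

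Quadratic Sobolev functionals are well understood [11, 1, 12]. Lepski, Nemirovski and Spokoiny [13] discovered the contrast between even and non-even $L^r$ norms. Sharp additive rates for non-even norms appear in [14, 15], and norms of densities are studied in [16]. We borrow two ideas from this literature: unbiased estimation of a smooth surrogate, and priors with matching moments.

Tuning requires a *multiplicative* comparison of norms, known as tolerant testing. The case of zero tolerance is classical [17]. Canonne et al. [18] treat discrete distributions in $\ell_1$, and Kania et al. [19] treat smooth and non-smooth norms in Gaussian and density models. For $r\le2$ and for even $r$, the powers in Section 5 should be regarded as known from this line of work. We are not aware of earlier matching bounds at every tolerance for non-even $r>2$. Our bounds also leave no logarithmic gap.

## 4 Motivation and construction of the selector

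Let $B_k=K_k-K_{k-1}$. Define the bias and the band norm by

$$
b_k(p)=\|p-K_k*p\|_{s,r},\qquad \beta_k(p)=\|B_k*p\|_{s,r}.
$$

Appendix A verifies the standard facts that, for $p\in\mathcal P$, $k\in\mathcal K$ and $j>k$,

$$
R_N(k,p)\asymp b_k+v_k,\qquad b_j+\beta_j\le Cb_k,\qquad b_k\le b_j+\sum_{k<i\le j}\beta_i. \tag{2}
$$

To lose at most a factor $\gamma$, it is therefore enough to keep the bands with $\beta_k\gg\gamma v_k$, and not to increase the resolution for a band with $\beta_k\le v_k/\gamma$. The difficulty is that a plug-in estimate of $\beta_k$ from the pilot has error of order $\sqrt\lambda\,v_k$.

Fix $k\ge1$ and a tolerance $\varepsilon>0$. In this section and the next, the pilot size is Poisson with mean $n$. Put

$$
G=\Lambda^sB_k,\qquad \mu=\frac{G*p}{\varepsilon},\qquad \sigma=\frac{2^{k(s+D/2)}}{\varepsilon\sqrt n},\qquad \eta_k=2^{-kD/2}.
$$

Then $\|\mu\|_r=\beta_k/\varepsilon$, and $\sigma$ is the pointwise noise level in the same units. For an entire function $\Psi$ and a scale $\tau>0$, we estimate $W=\int\Psi(\mu/\tau)$ by the finite sum

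$$
\hat W(\Psi,\tau)=\sum_{j\ge0}\frac{\Psi^{(j)}(0)}{(n\varepsilon\tau)^j}\sum_{i_1<\dots<i_j}\int\prod_{l=1}^jG(x-X_{i_l})\,dx. \tag{3}
$$

For $\Psi(y)=y^2$, this is the U-statistic form of the estimator in [1], applied to one band.

Call $\Psi$ *admissible of order* $\alpha\ge1$ if it is entire, nonnegative on $\mathbb R$, and satisfies, for real $y$,

$$
\Psi(y)\ge c|y|^\alpha\ \ (|y|\ge1),\qquad |\Psi^{(j)}(y)|\le C^j(1+|y|)^{\alpha-1}\ \ (j\ge1).
$$

Positive even powers are admissible. If $r$ is even, put $\Phi(y)=y^r$. Otherwise put

$$
\Phi(y)=y^q\int_0^1\frac{1-\cos ty}{t^{1+2\phi}}\,dt.
$$

In both cases $\Phi$ is admissible of order $r$, and $\Phi(y)\asymp\min(|y|^{q+2},|y|^r)$; see Appendix A.

Our test estimates $\int\mu^q$ and $\int\Phi(\mu/\tau)$, and rejects if either is large. **The selector** returns the finest band at which the test rejects.

## 5 Finite sample bounds

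**Theorem 1 (Deviation bound).** *If $\Psi$ is admissible of order $\alpha$ and $p\le U$, then $\mathbb E\hat W=W$. For every $w\ge\eta_k$,*

$$
\mathbb P\big\{|\hat W-W|>(W+w)/2\big\}\le Ce^{C\sigma^2/\tau^2}(\eta_k/w)^{1/\alpha}.
$$

For $\sigma>0$ and $0<\eta\le1$, define

$$
L=\log\Big(e+\frac1{\eta\sigma^r}\Big),\qquad H(\sigma,\eta)^r=\max\Big\{1,\ \Big(\frac{\sigma^2}L\Big)^{\vartheta},\ (\eta\sigma^{q+2})^\phi,\ \eta\sigma^r\Big\}. \tag{4}
$$

Multiplying $\sigma$ or $\eta$ by a constant changes $L$ and $H$ by at most constant factors. The next two theorems show that $H$ is the ratio at which band norms become distinguishable.

**Theorem 2 (Comparing band norms).** *Let $\delta\in(0,1)$ and $\eta_k\le\eta\le1$. There is a test with the following property for every $p\le U$. With probability at least $1-\delta(\eta_k/\eta)^{1/r}$, it accepts if $\beta_k(p)\le\varepsilon$ and rejects if $\beta_k(p)>C_\delta H(\sigma,\eta)\varepsilon$.*

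For the converse, put $k_D=1+\lceil\log_2\sqrt D\rceil$ and take $\eta=\eta_k$ in (4).

**Theorem 3 (Lower bound).** *Suppose $k$ and $H$ exceed suitable constants. Suppose also that $2^{kD}L\le n$, or that $r$ is even and $\varepsilon2^{-ks}H^{r/2}\le1$. Then there are random functions $h_0,h_1$ such that:*

1. *$\int h_i=0$, $|h_i|\le1/U$, $K_{k+k_D}*h_i=h_i$, and $\|h_i\|_{s,r}\asymp\beta_k(h_i)$.*
2. *With probability at least $0.95$, both $\|h_0\|_{s,r}$ and $\beta_k(h_0)$ are at most $\varepsilon$.*
3. *With probability at least $0.95$, $\beta_k(h_1)\ge cH\varepsilon$.*
4. *For every density $p_0\ge1/U$, the mixture laws of the pilot under $p_0+h_0$ and $p_0+h_1$ are within $0.05$ in total variation.*

The proofs are in Appendices B and C. The middle terms of (4) have a simple origin. The pilot measures the moments of $\mu$ of orders $q$ and $q+2$, and Hölder's inequality bounds the $r$-th moment between them. Theorem 3 shows that no method can recover what this interpolation loses.

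## 6 Parameter selection and the data/accuracy trade-off

Recall that $\lambda=N/n$. Define

$$
\kappa=\frac{\vartheta}{2(r-\vartheta)},\qquad r_*=r+2\kappa(r-\nu),\qquad \ell=\log\big(e+d/\lambda^{r_*}\big),
$$

$$
\gamma_1=\Big(\frac\lambda\ell\Big)^\kappa,\qquad
\gamma_2=\Big(\frac{\lambda^{q+2}}d\Big)^{\frac{\phi}{4r-2\phi(q+2-\nu)}},\qquad
\gamma_3=\Big(\frac{\lambda^r}d\Big)^{\frac1{2(r+\nu)}},
$$

and $\gamma=\max(1,\gamma_1,\gamma_2,\gamma_3)$.

**Theorem 4 (The price of tuning from a pilot).** *Let $s\ge0$ and $1\le r<\infty$.*

*(a) For all $N$, $n$ and $d$ as in Section 2, $\Gamma(N,n,d)\le C\gamma$.*

*(b) If $d\gamma^{2\nu}\log(ed)\le n$, or if $r$ is even and $d\gamma^{2r}\le N$, then $\Gamma(N,n,d)\ge c\gamma$.*

*Part (b) is local. Take any density $p_0$ with $2/U\le p_0\le U/2$ and $R_N^*(p_0)\lesssim\rho$. The bound holds even if the selector knows $p_0$ and (1) is required only for the densities $p_0+h_i$ of Theorem 3.*

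**Corollary 5 (Pilot size).** *Let $N\to\infty$, with $d=o(N)$ if $r$ is even and $d\log^2(ed)=o(N)$ otherwise. Then $\Gamma(N,n,d)$ stays bounded if and only if*

$$
\frac Nn=\begin{cases}O(d^{1/r}),& r\text{ an even integer},\\[2pt] O(\log(ed)),&\text{otherwise}.\end{cases}
$$

*The same holds for the Gaussian kernel.*

When $\lambda^{r_*}\le d^{1-a}$ for a fixed $a>0$, the formula reduces to $\gamma\asymp1+(\lambda/\log(ed))^\kappa$. The exponent oscillates with the loss:

| $r$ | $1$ | $3/2$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|---|
| $\kappa$ | $1/6$ | $1/14$ | $0$ | $1/22$ | $0$ | $1/38$ |

For $r=2$ and $d\asymp N^{D/(2s'+D)}$, the critical pilot size satisfies $n^{2/(4s'+D)}\asymp N^{1/(2s'+D)}$. The left side is the cutoff recommended in [1] for estimating a Sobolev norm from $n$ points. The right side is the optimal cutoff for estimating the density from $N$ points.

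**Proof of Theorem 4.** *Step 1: the equation behind $\gamma$.* A level $k$ with $v_k=x\rho$ has $2^{kD}=dx^{2\nu}$. Put $\sigma(x)=x\sqrt\lambda$ and $\eta(x)=d^{-1/2}x^{-\nu}$, and let $L(x)$ be the corresponding logarithm in (4). We claim that

$$
H(\sigma(\gamma),\eta(\gamma))\asymp\gamma^2. \tag{5}
$$

After division by $x^{2r}$, the four terms of (4) are

$$
x^{-2r},\qquad\Big(\frac\ell{L(x)}\Big)^\vartheta\Big(\frac{\gamma_1}x\Big)^{2(r-\vartheta)},\qquad\Big(\frac{\gamma_2}x\Big)^{2r-\phi(q+2-\nu)},\qquad\Big(\frac{\gamma_3}x\Big)^{r+\nu}.
$$

The exponent in the third term is positive because $\phi(q+2)\le r$.

The function $L(x)$ is nonincreasing and at least $1$. It satisfies $|L(x)-L(y)|\le r|\log(x/y)|$ and $L(\lambda^\kappa)\asymp\ell$. Hence $L(\gamma_1)\asymp\ell$, and $\ell/L(x)\le Cx/\gamma_1$ for $x\ge\gamma_1$. Since $2r>3\vartheta$, all four terms are at most $C$ at $x=\gamma$. The term that attains the maximum defining $\gamma$ is at least $c$. This proves (5).

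*Step 2: upper bound.* Use a Poisson number of pilot points with mean $n/100$. This number exceeds $n$ with probability at most $0.01$.

At each $k\in\mathcal K$ with $v_k>\gamma\rho$, apply Theorem 2 with $\varepsilon=v_k/\gamma$ and $\eta=\eta(\gamma)\ge\eta_k$. At all these levels $\sigma=10\sigma(\gamma)$. The failure probabilities form a geometric series, whose sum is at most $0.09$ for a small constant $\delta$. By (5), with probability at least $0.9$, every rejected level has $\beta_k>v_k/\gamma$ and every accepted level has $\beta_k\le C\gamma v_k$.

Let $\hat k$ be the largest $k\in\mathcal K$ that is rejected or satisfies $v_k\le\gamma\rho$. Let $k^*$ minimize $b_k+v_k$. If $\hat k>k^*$, then (2) gives

$$
b_{\hat k}\le Cb_{k^*},\qquad v_{\hat k}\le\gamma\max(\rho,\beta_{\hat k})\le C\gamma(\rho+b_{k^*}).
$$

If $\hat k\le k^*$, every level in $(\hat k,k^*]$ was accepted, so

$$
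v_{\hat k}\le v_{k^*},\qquad b_{\hat k}\le b_{k^*}+C\gamma\sum_{j\le k^*}v_j\le b_{k^*}+C\gamma v_{k^*}.
$$

In both cases (1) holds with $g=C\gamma$.

*Step 3: lower bound.* Since $\Gamma\ge1$, we may assume that $\gamma$ exceeds any given constant. Let $k$ be the largest level with $x:=v_k/\rho\le c'\gamma$, where $c'$ is a small constant. Apply Theorem 3 with $\varepsilon=\rho$ and Poisson mean $100n$. Then $\sigma=\sigma(x)/10$, and $H\asymp\gamma^2$ by (5).

We check the hypotheses. Both $k$ and $H$ are large. Moreover $2^{kD}\le d(c'\gamma)^{2\nu}$ and $L\le C\log(ed)$, so the first condition in (b) gives $2^{kD}L\le n$. Under the second condition, $H^r=\max(1,\eta_k\sigma^r)\le\gamma^{2r}$, and so

$$
\rho2^{-ks}H^{r/2}\le\sqrt{d/N}\,\gamma^r\le1.
$$

In either case $k+k_D\in\mathcal K$ if $c'$ is small.

Take $p_0$ as in the statement; the uniform density is one example. Its oracle level lies below $k$, because $\gamma$ is large. By (2), $\beta_k(p_0)+b_{k+k_D}(p_0)\le C\rho$. On the events in Theorem 3, (2) now gives the following.

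- For $p=p_0+h_0$, we have $R_N^*(p)\le C\rho$, while $R_N(j,p)\ge c\gamma\rho$ for all $j\ge k$.
- For $p=p_0+h_1$, we have $R_N^*(p)\le R_N(k+k_D,p)\le C\gamma\rho$, while $R_N(j,p)\ge c\beta_k(p)\ge c\gamma^2\rho$ for all $j<k$.

Suppose (1) held with $g$ a sufficiently small multiple of $\gamma$. The Poisson sample has at least $n$ points with probability at least $0.98$. So the test $\mathbf 1\{\hat k\ge k\}$ would have both error probabilities at most $0.1+0.05+0.02$. This contradicts the total variation bound. ∎

**Proof of Corollary 5.** Put $\lambda_0=d^{1/r}$ for even $r$, and $\lambda_0=\log(ed)$ otherwise. From the formulas, $\lambda\le A\lambda_0$ implies $\gamma\le C_A$. Also $\gamma\ge c(\lambda/\lambda_0)^a$ for some $a>0$. Sufficiency follows from part (a).

Now suppose $\lambda/\lambda_0\to\infty$ along a subsequence, and fix $A\ge1$. Enlarge $n$ until $\lambda/\lambda_0\in[A,2A]$, which cannot increase $\Gamma$. Since $\gamma$ is now bounded, the hypothesis of (b) holds for large $N$. Hence $\liminf\Gamma\ge cA^a$ along the subsequence, and $A$ is arbitrary. The Gaussian kernel is treated in Appendix E. ∎

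## 7 Connections to cross-validation

For $L^2$ loss, the constant factor can be removed and no Fourier structure is needed. Let $p\le U$ be a density on any $\sigma$-finite measure space. Let $A_1,\dots,A_M$ be real kernels whose integral operators have norm at most one on $L^2$. Assume that $w_i(y):=\|A_i(\cdot,y)\|_2^2\le UN$, and put

$$
Q_i=\mathbb E\Big\|\frac1N\sum_{l=1}^NA_i(\cdot,X_l)-p\Big\|_2^2.
$$

Examples include histograms, orthogonal series estimators, and nonnegative kernels with arbitrary bandwidth matrices.

**Theorem 6 (Oracle inequality with constant one).** *Let $M\ge2$, $\delta\in(0,1)$ and $C\log(M/\delta)\le n\le N$. There is a rule $\hat\imath$ based on $n$ observations such that, with probability at least $1-\delta$,*

$$
\sqrt{Q_{\hat\imath}}\le\min_i\sqrt{Q_i}+C\,\frac{\sqrt{UN}\,\log(M/\delta)}n.
$$

*Here $C$ is an absolute constant, and the rule does not use $U$.*

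The rule evaluates the least-squares cross-validation criterion for sample size $N$ on the pilot; see Appendix D. It is asymptotically exact once $n\gg\sqrt{N/\min_iQ_i}\,\log(M/\delta)$.

When $\sqrt N\ll n\ll N$, no remainder $\rho'=o(\sqrt N/n)$ is possible, even with a larger leading constant. Otherwise the family $(K_k)$ would have bounded price at some $d\asymp1+N\rho'^2=o(\lambda^2)$, contradicting Corollary 5.

For regular histograms, the criterion only counts pairs of points that share a bin, which can be done by sorting. Suppose the list of candidates has polylogarithmic length and $\min_iQ_i\asymp N^{-2/(2+D)}$. Then asymptotically exact tuning takes time $N^{1/2+1/(2+D)}$ up to logarithms, which is less than the time needed to read the data.

## 8 Conclusions and future work

Estimating smoothness gives a rate-optimal way to tune from a pilot sample, including under losses that have no cross-validation criterion. At bounded cost, it reduces the data needed by a factor $d^{1/r}$ for even $r$ and by $\log d$ otherwise.

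Outside the conditions of Theorem 4(b), we have not determined the order of the price. For the Gaussian kernel we have the threshold and an upper bound, but not the exact price below the threshold. Apart from the histogram example, our results count observations rather than arithmetic operations. Regression with an unknown design is a natural next case.

## Appendix A: Preliminary estimates

We use the following consequence of Poisson summation. If $m$ ranges over a bounded subset of the Schwartz class and $J\ge1$, then for every $A>0$,

$$
\Big|\sum_zm(z/J)e^{i\langle z,x\rangle}\Big|\le C_AJ^D(1+J|x|)^{-A},\qquad x\in\mathbb T. \tag{6}
$$

This applies, with $J=2^k$, to $K_k$ and to $2^{-ks}\Lambda^sB_k$. Summing over bands when $s>0$ gives

$$
\|K_k\|_1\le C,\qquad\|\Lambda^sK_k\|_a+\|\Lambda^sB_k\|_a\le C2^{k(s+D-D/a)}\quad(1\le a\le\infty). \tag{7}
$$

**Proof of (2).** For $j>k$ we have $K_j*K_k=K_k$, so $b_j\le(1+\|K_j\|_1)b_k$. Also $\beta_j\le b_j+b_{j-1}$. The last inequality in (2) follows by telescoping.

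Let $\xi(x)=\Lambda^s(\hat p_{N,k}-K_k*p)(x)$. It is an average of $N$ independent centered variables bounded by $C2^{k(s+D)}$. Their variance is within a factor $U$ of its value under the uniform density, which is of order $2^{k(2s+D)}$ by Parseval's identity. Hence $\mathbb E\xi(x)^2\asymp v_k^2$.

Since $2^{kD}\le N$, Rosenthal's inequality gives $\mathbb E|\xi(x)|^a\le C_av_k^a$ for $a\ge2$. Hölder's inequality then yields $V:=(\mathbb E\|\xi\|_r^r)^{1/r}\asymp v_k$. Finally,

$$
\max(b_k,V-b_k)\le R_N(k,p)\le b_k+V.\qquad∎
$$

**Admissibility of $\Phi$.** Let $\phi<1$ and $g(y)=\int_0^1(1-\cos ty)t^{-1-2\phi}dt$. This function is entire. A change of variables gives $g(y)\asymp\min(y^2,|y|^{2\phi})$.

For $j\ge1$, the integrand of $g^{(j)}$ is $\pm t^{j-1-2\phi}$ times $\sin ty$ if $j$ is odd, or $\cos ty$ if $j$ is even. It is bounded by $\max(1,|y|)t^{1-2\phi}$. This handles $|y|\le1$. For $|y|>1$, it bounds the integral over $[0,1/|y|]$ by $C|y|^{2\phi-1}$.

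On $[1/|y|,1]$, the power of $t$ is monotone and at most $|y|^{2\phi}$. The second mean value theorem bounds this part by $2|y|^{2\phi-1}$. Thus $|g^{(j)}(y)|\le C(1+|y|)^{2\phi-1}$ uniformly in $j\ge1$. Leibniz's rule gives $|\Phi^{(j)}(y)|\le C2^j(1+|y|)^{r-1}$. ∎

## Appendix B: Proofs of the upper bounds

These proofs use only the bounds (7) on $G$.

**Proof of Theorem 1.** Put $g=G/(n\varepsilon\tau)$ and $f=\mu/\tau$. Let $e_j(x)$ be the $j$-th elementary symmetric polynomial in the numbers $g(x-X_i)$. Then $\hat W=\int Y$, where $Y(x)=\sum_j\Psi^{(j)}(0)e_j(x)$. Define

$$
\Sigma(x,y)=n\int g(x-z)g(y-z)p(z)\,dz.
$$

The generating functional of the Poisson process gives

$$
\mathbb E\prod_i\big(1+tg(x-X_i)\big)\big(1+t'g(y-X_i)\big)=\exp\big(tf(x)+t'f(y)+tt'\Sigma(x,y)\big).
$$

Compare coefficients and sum against the derivatives of $\Psi$ at zero. The series converge absolutely, because $g$ is bounded and these derivatives grow at most geometrically. We obtain

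$$
\mathbb EY(x)=\Psi(f(x)),\qquad\operatorname{Cov}(Y(x),Y(y))=\sum_{j\ge1}\frac{\Sigma(x,y)^j}{j!}\Psi^{(j)}(f(x))\Psi^{(j)}(f(y)).
$$

By (7), $n\|g\|_a^2\le C(\sigma/\tau)^2\eta_k^{4/a-2}$. In particular $|\Sigma|\le C(\sigma/\tau)^2$.

Let $F=(1+|f|)^{\alpha-1}$, so that $F\le C(1+F_1)$ with $F_1=|f|^{\alpha-1}\mathbf 1\{|f|>1\}$. Put $\bar\alpha=\max(\alpha,2)$, with conjugate exponent $\bar\alpha'$. Since $(\alpha-1)\bar\alpha'\le\alpha$, admissibility gives $\|F_1\|_{\bar\alpha'}\le CW^{1-1/\bar\alpha}$. Young's inequality, with $1/a=1/2+1/\bar\alpha$, now shows that

$$
\iint|\Sigma(x,y)|F(x)F(y)\le nU\big\||g|*F\big\|_2^2\le C\frac{\sigma^2}{\tau^2}\Big(\eta_k^2+\eta_k^{4/\bar\alpha}W^{2-2/\bar\alpha}\Big).
$$

In the covariance series, bound $j-1$ factors of $\Sigma$ by their supremum and sum over $j$. This gives

$$
\operatorname{Var}\hat W\le Ce^{C\sigma^2/\tau^2}\Big(\eta_k^2+\eta_k^{4/\bar\alpha}W^{2-2/\bar\alpha}\Big).
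$$

After division by $(W+w)^2$, the bracket is at most $(\eta_k/w)^2+(\eta_k^2/w)^{2/\bar\alpha}\le2(\eta_k/w)^{1/\alpha}$. Chebyshev's inequality finishes the proof. ∎

**Proof of Theorem 2.** Take $\tau=C_0\sigma/\sqrt L$, with $C_0$ so large that the exponential factor in Theorem 1 for $\Phi$ is at most $e^{L/r}$. Put

$$
I_1=\int\mu^q,\qquad I_2=\tau^r\int\Phi(\mu/\tau),\qquad\hat I_1=\sigma^q\hat W(y^q,\sigma),\qquad\hat I_2=\tau^r\hat W(\Phi,\tau).
$$

If $q=0$, then $I_1=\hat I_1=1$.

For $A\ge1$, let $a_1=A\eta\sigma^q$ and $a_2=A\eta e^L\tau^r$. Note that $a_2\le CA(1+\eta\sigma^r)$. Apply Theorem 1 with $w=A\eta$ and $w=A\eta e^L$, respectively. Outside an event of probability $C(\eta_k/(A\eta))^{1/r}$,

$$
|\hat I_i-I_i|\le(I_i+a_i)/2,\qquad i=1,2.
$$

Choose $A=A(\delta)$ so that $CA^{-1/r}\le\delta$, and work on the event where these two inequalities hold.

Let $C_\Phi\ge1$ satisfy $\Phi(y)\le C_\Phi|y|^r$. The test accepts when $\hat I_i\le2C_\Phi+a_i$ for both $i$. If $\|\mu\|_r\le1$, then $I_1,I_2\le C_\Phi$, and the test accepts.

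Conversely, acceptance implies $I_1\le C_\delta(1+\eta\sigma^q)$ and $I_2\le C_\delta(1+\eta\sigma^r)$. Split the integral of $|\mu|^r$ at $|\mu|=\tau$, and apply Hölder's inequality with $r=(1-\phi)q+\phi(q+2)$. This gives

$$
\|\mu\|_r^r\le CI_1^{1-\phi}\big(\tau^{2(1-\phi)}I_2\big)^\phi+CI_2.
$$

Recall that $\tau\le C_0\sigma$. If $\eta\sigma^q\le1$, the first term is at most $C_\delta(\tau^{2\vartheta}+(\eta\sigma^{q+2})^\phi)$. Otherwise $\sigma>1$, and it is at most

$$
C_\delta(\eta\sigma^q)^{1-\phi}(\eta\sigma^{q+2})^\phi=C_\delta\eta\sigma^r.
$$

In both cases $\|\mu\|_r\le C_\delta H$. ∎

## Appendix C: Proof of the lower bound

Write $S_t=\frac12(\delta_t+\delta_{-t})$.

**Lemma 7.** *If $H=H(\sigma,\eta)$ exceeds a suitable constant, there are $t,\omega>0$ and a signed measure $\Xi$ on $\mathbb R$ with the following properties. The measure $\Delta=\omega S_t-\Xi$ has total mass zero, and, writing $M_j=\int u^jd\Delta$:*

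1. *$\int(1+|u|^r)\,d|\Xi|\le C$.*
2. *$\omega\ge\eta$ and $\omega t^r\ge cH^r$.*
3. *$\sum_jM_j^2/(j!\,\sigma^{2j})\le C\eta^2$.*
4. *Both $t$ and the support of $\Xi$ are bounded by $C\sigma\sqrt L$. For even $r$, they are also bounded by $H^{r/2}$.*

**Proof.** *Case 1: $\eta\sigma^q>1$.* Here $\sigma>1$ and $H^r=\eta\sigma^r$. Take $t=\sigma$, $\omega=\eta$ and $\Xi=\eta\delta_0$. Then $|M_j|\le\eta\sigma^j$, and $H^r\ge\sigma^2$ when $r$ is even. All four properties follow.

From now on $\eta\sigma^q\le1$, so the last term of (4) is at most the third. Fix distinct points $a_0,\dots,a_{q/2}\in[0,1]$. Let $P_i$ be the Lagrange polynomials for the nodes $a_i^2$. For $1\le t\le\sigma$, set

$$
\omega=t^{-q},\qquad\Xi_t=t^{-q}\sum_iP_i(t^2)S_{a_i},\qquad\Delta_t=\omega S_t-\Xi_t.
$$

The measure $\Xi_t$ has total variation at most $C$. By interpolation and symmetry, $\Delta_t$ annihilates polynomials of degree at most $q+1$. Moreover,

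$$
\omega\ge\eta,\qquad\omega t^r=t^{2\phi},\qquad\int|u|^jd|\Delta_t|\le Ct^{j-q}\quad(j\ge q+2). \tag{8}
$$

*Case 2: $H^r=(\eta\sigma^{q+2})^\phi$.* Take $t^2=\eta\sigma^{q+2}\in[1,\sigma^2]$ and $\Xi=\Xi_t$. By (8), the sum in property 3 is at most $Ct^4\sigma^{-2q-4}=C\eta^2$. The other properties are immediate, with $t=H^{r/2}$ for even $r$.

*Case 3: $H^r=(\sigma^2/L)^\vartheta$.* Here $r$ is not even. Put

$$
J=\lceil4L\rceil+q+2,\qquad\tau=\frac\sigma{3\sqrt J},\qquad t=\tau^{1-\phi}.
$$

Since $H$ is large, $1\le t\le\tau\le\sigma$. Property 2 follows from (8). Note that $t^2\tau^{-q-2}=\tau^{-r}$.

We now cancel the moments of $\Delta_t$ up to order $J$. On the circle with normalized measure, let $V(\theta)=\sum_{l\in\mathbb Z}\chi(le_1/J)e^{il\theta}$, where $e_1$ is the first coordinate vector. Define

$$
\zeta(\theta)=\int V\Big(\theta-\arcsin\frac u{J\tau}\Big)\,\Delta_t(du).
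$$

Let $\Xi'$ be the image of $\zeta(\theta)\,d\theta$ under $\theta\mapsto J\tau\sin\theta$. The kernel $V$ reproduces trigonometric polynomials of degree at most $J$. Hence $\Xi'$ and $\Delta_t$ have the same moments up to order $J$.

By (6), $|V^{(i)}(\theta)|\le CJ^{1+i}(1+J|\theta|)^{-r-2}$ for $i\le q+2$. For $|u|\le\tau$, the arcsine is at most $2/J$ in absolute value, and its $i$-th derivative in $u$ is $O((J\tau)^{-i})$. The $(q+2)$-th derivative in $u$ of the integrand is therefore at most $C\tau^{-q-2}J(1+J|\theta|)^{-r-2}$. Taylor's theorem and (8) give

$$
|\zeta(\theta)|\le C\tau^{-r}J(1+J|\theta|)^{-r-2}.
$$

Thus $\Xi'$ has total variation at most $C\tau^{-r}$, and $\int|u|^rd|\Xi'|\le C$.

Take $\Xi=\Xi_t+\Xi'$. Properties 1 and 4 hold. Also $M_j=0$ for $j\le J$, and $|M_j|\le C\tau^{-r}(J\tau)^j$ for $j>J$. Hence

$$
\sum_j\frac{M_j^2}{j!\,\sigma^{2j}}\le C\tau^{-2r}\sum_{j>J}\frac{(J/9)^j}{j!}\le C\sigma^{-2r}J^re^{-J}\le C\sigma^{-2r}e^{-2L}\le C\eta^2.\qquad∎
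$$

**Proof of Theorem 3.** *Perturbations.* Fix a nonzero smooth even function $\psi$ with values in $[0,1]$ and support in $(-\pi,\pi)^D$. Let $m=2^{k-k_1}$, where the constant $k_1$ is chosen below. For coefficients $u=(u_Q)$ indexed by $Q\in(\mathbb Z/m\mathbb Z)^D$, define the periodic functions

$$
E_u(x)=\sum_Qu_Q\psi(mx-2\pi Q),\qquad f_u(x)=E_u(x)\sin(2^kx_1).
$$

Thus $f_u=\sum_Qu_Q\psi_Q$, where the $\psi_Q$ are disjointly supported translates of one function with integral zero.

Put $\|u\|=(m^{-D}\sum_Q|u_Q|^r)^{1/r}$. With constants independent of $k_1$,

$$
\|f_u\|_r\asymp\|u\|,\qquad\|E_u(\cdot-y)-E_u\|_r\le C\min(1,m|y|)\|u\|\le C(m|y|)^{1/2}\|u\|.
$$

Let $F$ be the product Fejér kernel, the probability density with Fourier coefficients $\prod_j(1-|z_j|/2^{k+1})_+$. Put $T=2^{-ks}\Lambda^sB_k*F$. This kernel is even, and its Fourier coefficient $t_0$ at $2^ke_1$ is at least $1/2$. By (6) and the quadratic decay of the Fejér kernel, $\int|T(y)|(2^k|y|)^{1/2}dy\le C$. Since

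$$
(T*f_u-t_0f_u)(x)=\int T(y)\big(E_u(x-y)-E_u(x)\big)\sin\big(2^k(x_1-y_1)\big)\,dy,
$$

we obtain $\|T*f_u-t_0f_u\|_r\le C2^{-k_1/2}\|u\|$.

Fix $k_1$ so large that $\|T*f_u\|_r\ge c\|u\|$. Since $K_{k+k_D}*F=F$, the bounds (7) give

$$
\beta_k(F*f_u)\asymp\|F*f_u\|_{s,r}\asymp2^{ks}\|u\|. \tag{9}
$$

*Priors.* Apply Lemma 7 with $\eta=\eta_k$. For a small constant $a>0$, define

$$
\pi_0=a\Xi_++\big(1-a\Xi_+(\mathbb R)\big)\delta_0,\qquad\pi_1=\pi_0+a\Delta.
$$

Both are probability measures. They satisfy $\pi_0\ge\frac12\delta_0$, $\int|u|^rd\pi_0\le C$ and $\pi_1\ge a\omega S_t$.

Draw the $u_Q$ independently from $\pi_i$, and put

$$
h_i=\frac\theta U\,F*f_u,\qquad\theta=c_1\varepsilon2^{-ks}.
$$

Note that $\theta\sigma=c_1(2^{kD}/n)^{1/2}$. For small $c_1$, either hypothesis of the theorem and property 4 of the lemma give $|\theta f_u|\le1$. Together with (9), this proves claim 1.

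Claim 2 follows from Markov's inequality and (9), after decreasing $c_1$.

Under $\pi_1$, the number of cells with $|u_Q|=t$ is binomial, with mean at least $a\omega m^D\ge c/\eta_k$. For large $k$ it exceeds half its mean with probability at least $0.95$. On that event $\|u\|^r\ge a\omega t^r/2\ge cH^r$. This proves claim 3.

*Indistinguishability.* First consider a Poisson process with intensity $n(1+\theta f_u)$. Its cells are independent. In one cell, the likelihood ratio of the coefficient $u$ against $0$ is $\mathcal L_u=\prod_i(1+\theta u\psi_Q(X_i))$. It satisfies

$$
\mathbb E_0\mathcal L_u\mathcal L_{u'}=e^{\varsigma uu'},\qquad\varsigma=n\theta^2\!\int\psi_Q^2\le c_1^22^{k_1D}\sigma^{-2}\le\sigma^{-2},
$$

where the last inequality holds for small $c_1$.

Since $\pi_0\ge\frac12\delta_0$, the $\chi^2$-divergence of the $\pi_1$-mixture from the $\pi_0$-mixture in one cell is at most

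$$
2a^2\iint e^{\varsigma uu'}\Delta(du)\Delta(du')=2a^2\sum_j\frac{\varsigma^jM_j^2}{j!}\le Ca^2\eta_k^2.
$$

There are $m^D\le\eta_k^{-2}$ cells, so the total divergence is at most $e^{Ca^2}-1$. For small $a$, the total variation distance is at most $0.05$.

Finally,

$$
p_0+h_i=(p_0-1/U)+U^{-1}F*(1+\theta f_u).
$$

A Poisson sample from this density can be generated from the preceding process. Keep each point with probability $1/U$, add independent noise with density $F$, and superpose an independent process with intensity $n(p_0-1/U)$. These operations do not depend on $i$ or $u$, so they cannot increase total variation. This proves claim 4. ∎

## Appendix D: Proof of the oracle inequality

Define the symmetric kernels

$$
g_i(y,y')=\Big(1-\frac1N\Big)\langle A_i(\cdot,y),A_i(\cdot,y')\rangle-A_i(y,y')-A_i(y',y)+\frac{w_i(y)+w_i(y')}{2N}.
$$

Let $X,X'$ be independent with density $p$, and put $V_i=\mathbb Ew_i(X)$. Then

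$$
Q_i=\|p-A_ip\|_2^2+\frac{V_i-\|A_ip\|_2^2}N,\qquad\mathbb Eg_i(X,X')=Q_i-\|p\|_2^2.
$$

Since $\|p\|_2^2\le U$, we have $V_i/N\le Q_i+U/N$.

The conditional mean $\bar g_i(y)=\mathbb Eg_i(y,X)$ satisfies

$$
\bar g_i+p=(I-A_i)^*(I-A_i)p-\frac1NA_i^*A_ip+\frac{w_i+V_i}{2N}.
$$

Using $p\le U$, $\|A_i\|\le1$ and $w_i\le UN$, we obtain

$$
\operatorname{Var}\big[(\bar g_i+p)(X)\big]\le CU(Q_i+U/N).
$$

The same assumptions bound both $\mathbb EA_i(X',X)^2$ and $\mathbb E\langle A_i(\cdot,X),A_i(\cdot,X')\rangle^2$ by $UV_i$. Hence $\mathbb Eg_i^2\le CUN(Q_i+U/N)$.

A U-statistic with kernel $g$ on $m\ge2$ points has variance at most $\frac4m\operatorname{Var}\bar g+\frac2{m(m-1)}\mathbb Eg^2$. For $g=g_i-g_j$, the added term $p$ cancels. For $m\le N$, the variance is therefore at most

$$
\tfrac14\Delta(Q_i+Q_j+\Delta),\qquad\Delta=CUN/m^2.
$$

We finish with a min–max median-of-means rule, as in [20]. Let $T$ be the least odd integer that is at least $8\log(M^2/\delta)$. Split the pilot into $T$ batches of size $m=\lfloor n/T\rfloor$. Let $\hat D_{ij}$ be the median of the batch U-statistics for $g_i-g_j$. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-\delta$,

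$$
|\hat D_{ij}-(Q_i-Q_j)|\le\sqrt{\Delta(Q_i+Q_j+\Delta)}\qquad\text{for all }i,j.
$$

Choose $\hat\imath$ to minimize $\max_j\hat D_{ij}$. Let $i^*$ minimize $Q_i$, and put $x_j=Q_j-Q_{i^*}$ and $E=\sqrt{\Delta(2Q_{i^*}+\Delta)}$. Then

$$
x_{\hat\imath}-\sqrt{\Delta x_{\hat\imath}}-E\le\hat D_{\hat\imath i^*}\le\max_j\hat D_{i^*j}\le\max_j\big(\sqrt{\Delta x_j}-x_j\big)+E\le\Delta/4+E.
$$

Thus $x_{\hat\imath}\le C(\sqrt{\Delta Q_{i^*}}+\Delta)$, which gives $\sqrt{Q_{\hat\imath}}\le\sqrt{Q_{i^*}}+C\sqrt\Delta$. ∎

## Appendix E: Generalization to the Gaussian kernel

Let $K_k^\circ$ have Fourier coefficients $e^{-|z|^2/4^k}$, and mark the associated quantities by $\circ$. Throughout, $\xi=z/2^k$.

*Sufficiency.* Write $K_k^\circ=K_k*K_k^\circ+(K_k^\circ-K_k*K_k^\circ)$. Applying (7) to the first part and (6) to the second shows that $\Lambda^sK_k^\circ$ satisfies (7). The proof that $R_N^\circ\asymp b_k^\circ+v_k$ is unchanged.

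For $j>k$ and $a=4^{k-j}$,

$$
\frac{1-e^{-a|\xi|^2}}{1-e^{-|\xi|^2}}=\chi(\xi)\frac{1-e^{-a|\xi|^2}}{1-e^{-|\xi|^2}}+\big(1-e^{-a|\xi|^2}\big)\frac{1-\chi(\xi)}{1-e^{-|\xi|^2}}.
$$

The first term is bounded in the Schwartz class, uniformly in $a$. The second is the product of a multiplier of norm at most $2$ and of $1$ plus a Schwartz function. Hence $b_j^\circ\le Cb_k^\circ$, and (2) holds. Theorem 2 applies with $G=\Lambda^s(K_k^\circ-K_{k-1}^\circ)$. So the proof of Theorem 4(a) gives $\Gamma^\circ\le C\gamma$.

*Necessity.* Use $p_0=1$, with the level $k$ and the functions $h_i$ from Step 3 of the proof of Theorem 4. The conclusions for $h_0$ are unchanged.

For $h_1$, put $\beta=\beta_k(h_1)\ge c\gamma^2\rho$. The symbol $(\chi(\xi)-\chi(2\xi))/(1-e^{-|\xi|^2})$ is smooth and compactly supported. Therefore $b_j^\circ\ge cb_k^\circ\ge c\beta$ for $j<k$.

On the other hand, $4^i(1-e^{-4^{-i}|\xi|^2})\chi(2^{-k_D}\xi)$ is bounded in the Schwartz class for $i\ge0$. By claim 1 of Theorem 3, $b_{k+i}^\circ\le C4^{-i}\beta$. Whenever $k+i\in\mathcal K$, the oracle risk is thus at most $C(4^{-i}\beta+2^{i(s+D/2)}\gamma\rho)$. The same testing argument gives

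$$
\Gamma^\circ\ge c\min\big(4^i,\ 2^{-i(s+D/2)}\gamma\big).
$$

In the proof of Corollary 5, $\gamma$ is bounded for fixed $A$, and $d=o(N)$. So for each fixed $i$, the level $k+i$ eventually lies in $\mathcal K$. Letting $A\to\infty$ and then $i\to\infty$ shows that $\Gamma^\circ$ is unbounded. ∎
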